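# Eliminating Local Minima of Lower Semicontinuous Quasiconvex Functions on ℝⁿ at the Optimal Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Homidan, Hadjisavvas and Shaalan proved that a lower semicontinuous quasiconvex function $f$ on $\mathbb R^n$ has the form $h\circ g$, where $h$ is nondecreasing and $g$ is quasiconvex with no local minimizers other than the global ones. We determine how fast $g$ can be made to decrease. We construct a lower semicontinuous $g$, with values in $[0,1]$, that drops by at least $\kappa(x)r^{(n+1)/2}$ within distance $r$ of any point $x$, provided that $r$ exceeds neither $1$ nor the distance from $x$ to the minimizers. Here $\kappa$ is positive, continuous and independent of $f$.

For $n\ge2$, no better rate holds for all $f$, even if $f$ is smooth and the rate is required only almost everywhere. In particular, for $n\geq 2$ there is a smooth quasiconvex $f$ for which every choice of $g$ has a set of positive measure of stationary points that are not minimizers.

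**Keywords** Quasiconvex Function · Adjusted Sublevel Sets · Error Bound · Rate of Descent · Kurdyka–Łojasiewicz Inequality

**Mathematics Subject Classification** 90C26 · 26B25 · 52A20 · 49J52

## 1 Introduction

The graph of a quasiconvex function may have plateaus above its minimum level, and a descent method can stop on any of them. One remedy is to replace the function by another one that has the same minimizers and respects the strict inequalities between its values, but has no such plateaus.

Al-Homidan, Hadjisavvas and Shaalan [1, Theorem 4.1] showed that this can be done for every quasiconvex $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose sets $\{f\le f(x)\}$ are closed. They wrote $f=h\circ g$, with $h$ nondecreasing and $g$ *neatly quasiconvex*, so that all local minimizers of $g$ are global. The sublevel sets of $g$ are the adjusted sublevel sets of $f$, introduced by Aussel and Hadjisavvas [2]. A variant of neat quasiconvexity has since appeared in the work of De Pascale and Pegon on the quasiconvex Rockafellar theorem [3].

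It was asked in [1] whether $g$ can be taken semicontinuous. A positive answer follows from [4, Lemma 2.10], or from the utility representation theorem of Rader [5], so the mere existence of such a $g$ is not new. These results are qualitative. They give points near $x$ at which $g$ is smaller than $g(x)$, but do not say how much smaller.

The closest quantitative results concern nested convex sets. Bolte, Daniilidis, Ley and Mazet [6, Corollary 4] showed that the Kurdyka–Łojasiewicz inequality is equivalent to Lipschitz dependence of the sublevel sets on a reparametrized level. They also found a $C^2$ convex function in the plane for which it fails. Longinetti, Manselli and Venturi [7, Proposition 3.3] bounded the $n$-th power of the Hausdorff distance between nested compact convex sets by a multiple of the difference of their mean widths; see also Vitale [8]. For bounded sublevel sets, this corresponds to a decrease of order $r^n$ within distance $r$. The function $g$ of [1] does no better than $r^n$ in general (Example 4.1).

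In this paper we show that the correct order is $r^{(n+1)/2}$. Under the hypotheses of [1], Theorem 4.1 gives a lower semicontinuous $g$ that has all the properties obtained there. In addition, $g$ satisfies an error bound at each of its levels and a descent estimate for small $r$ at each point that is not a minimizer, both with exponent $(n+1)/2$. The decomposition and the error bound remain true without closedness, although the descent estimate does not. For continuous real-valued $f$, we characterize when $g$ can be taken continuous, and show that the same rate is then available.

We then prove that, for $n\ge2$, a rate $\omega(r)$ can be guaranteed for all lower semicontinuous quasiconvex functions if and only if $\omega(r)=O(r^{(n+1)/2})$ (Corollary 5.1). The obstruction occurs for $C^\infty$ functions and on sets of positive measure (Theorem 5.1). Thus local minima can always be eliminated, but stationary points cannot.

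The construction modifies that of [1]: we measure the unit neighborhood of an adjusted sublevel set instead of the set itself. Passing to a round outer body, and counting separated caps to obtain lower bounds, are familiar ideas in the approximation of convex bodies; see Dudley [9]. Enlarged sublevel sets were used for another purpose by Daniilidis and Salas [10].

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and
$$p=\frac{n+1}{2},\qquad c_n=\frac{v_{n-1}}{n},$$
where $v_m$ is the volume of the unit ball of $\mathbb R^m$ and $v_0=1$. For $A\subseteq\mathbb R^n$ we write $B(A,r)=\{x:\operatorname{dist}(x,A)<r\}$ and $\overline B(A,r)=\{x:\operatorname{dist}(x,A)\le r\}$, with $\operatorname{dist}(x,\emptyset)=+\infty$. Balls are denoted by $B(x,r)$ and $\overline B(x,r)$. The Lebesgue measure of $A$ is $|A|$, and $d_H$ is the Hausdorff distance.

For $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ we put
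$$S^f_\lambda=\{f\le\lambda\},\qquad S_f(x)=\{f\le f(x)\},\qquad S_f^<(x)=\{f<f(x)\}.$$
The function $f$ is quasiconvex if all the sets $S_f(x)$ are convex. It is coercive if $f(x)\to+\infty$ as $\|x\|\to\infty$. If $f$ is lower semicontinuous (l.s.c.), then all the sets $S_f(x)$ are closed.

**Definition 2.1** ([2]) For $x\notin\arg\min f$, let $\rho_x=\operatorname{dist}(x,S^<_f(x))$. The *adjusted sublevel set* at $x$ is
$$S^a_f(x)=S_f(x)\cap\overline B(S^<_f(x),\rho_x).$$
For $x\in\arg\min f$ we put $S^a_f(x)=S_f(x)$ and, by convention, $\rho_x=0$.

**Definition 2.2** ([1]) A quasiconvex function $g$ is *neatly quasiconvex* if $\overline{S^<_g(x)}=\overline{S_g(x)}$ for all $x\notin\arg\min g$.

By [1, Proposition 4.1], a quasiconvex $g:\mathbb R^n\to\mathbb R$ is neatly quasiconvex if and only if all its local minimizers are global.

**Definition 2.3** A function $g:\mathbb R^n\to\mathbb R$ is an *inner factor* of $f$ if $f=h\circ g$ for some nondecreasing $h:\operatorname{Im}g\to\mathbb R\cup\{+\infty\}$. The *descent* of $g$ at $x$ within distance $r$ is
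$$\Delta_g(x,r)=g(x)-\inf_{\overline B(x,r)}g .$$

Note that $g$ is an inner factor of $f$ if and only if
$$f(y)<f(x)\ \Longrightarrow\ g(y)<g(x).\tag{1}$$
Indeed, the contrapositive of (1) says that the formula $h(g(x))=f(x)$ defines a nondecreasing function.

We write $y\preceq x$ if $f(y)<f(x)$, or if $f(y)=f(x)$ and $\rho_y\le\rho_x$. This is a total preorder, and $\prec$ denotes its strict part. The next facts are essentially in [1, Section 4]. We include the proof to show that they do not depend on closedness.

**Proposition 2.1** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex.*

*(i) $S^a_f(x)=\{y:y\preceq x\}$. This set is convex, and it is closed if $S_f(x)$ is closed.*

*(ii) If $x\notin\arg\min f$, then every neighborhood of $x$ contains a point $y\prec x$.*

*(iii) If $y\prec x$ and $f(y)=f(x)$, then $\operatorname{dist}(x,S^a_f(y))>0$.*

*Proof* If $x\notin\arg\min f$ and $f(y)=f(x)$, then $\rho_y=\operatorname{dist}(y,S^<_f(x))$. Together with the convexity of $S^<_f(x)$, this gives (i). In (iii), $S^a_f(y)$ lies in the closed set $\overline B(S^<_f(x),\rho_y)$, which does not contain $x$.

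Assertion (ii) is clear if $\rho_x=0$. Otherwise, take $u\in S^<_f(x)$ and $y=x+t(u-x)$ with $0<t<1$. Then $f(y)\le f(x)$ and $\operatorname{dist}(y,S^<_f(x))\le(1-t)\rho_x<\rho_x$, so $y\prec x$. □

## 3 Metric Properties of Nested Convex Sets

Let $\alpha$ be a positive continuous function on $\mathbb R^n$. For a nonempty set $A$ and a point $x$, define
$$V(A)=\int_{B(A,1)}\alpha(z)\,dz,\qquad \kappa(x)=c_n\min_{\overline B(x,1)}\alpha .$$
The function $\kappa$ is positive and continuous. The exponent $p$ comes from the following estimate.

**Proposition 3.1** *Let $A\subseteq A'$ be nonempty convex sets and let $x\in A'$. Then*
$$V(A')\ge V(A)+\kappa(x)\min\{1,\operatorname{dist}(x,A)\}^p.$$

*Proof* Put $r=\min\{1,\operatorname{dist}(x,A)\}$. Since $B(A',1)$ contains both $B(A,1)$ and $B(x,1)$, it suffices to show that
$$|B(x,1)\setminus B(A,1)|\ge c_nr^p.$$
For this we may assume $r>0$ and $x=0$. Let $q$ be the projection of $0$ onto $\overline A$, and let $u=-q/\|q\|$. Then $\langle u,\cdot\rangle\le-r$ on $A$, so $\langle u,\cdot\rangle<1-r$ on $B(A,1)$.

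Hence $B(0,1)\setminus B(A,1)$ contains the interior of the cone with apex $u$ and base $\overline B(0,1)\cap\{\langle u,\cdot\rangle=1-r\}$. This cone has height $r$ and base radius $\sqrt{2r-r^2}\ge\sqrt r$, so its volume is at least $c_nr^p$. □

We also need the behavior of $V$ along monotone sequences.

**Proposition 3.2** *Let $A,A_1,A_2,\dots$ be nonempty convex sets.*

*(i) If $(A_j)$ increases and has union $A$, then $V(A_j)\to V(A)=V(\overline A)$.*

*(ii) If $\alpha$ is integrable, and $(A_j)$ is a decreasing sequence of closed sets with intersection $A$, then $V(A_j)\to V(A)$.*

*Proof* In (i) we have $\bigcup_jB(A_j,1)=B(A,1)=B(\overline A,1)$.

In (ii), if $z\in B(A_j,1)$ for all $j$, then the nested nonempty compact sets $A_j\cap\overline B(z,1)$ have a common point. Thus
$$B(A,1)\subseteq\bigcap_jB(A_j,1)\subseteq\overline B(A,1).$$
The first and last sets differ by the boundary of a convex set, which has measure zero. □

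Proposition 3.1 gives a Hölder substitute for the Lipschitz property that was shown in [6] to fail for convex functions. Our reparametrization is only asserted to be nondecreasing.

**Corollary 3.1** *Let $f$ be l.s.c., coercive and quasiconvex, with $f\not\equiv+\infty$. Set $\varphi(\lambda)=|B(S^f_\lambda,1)|/c_n$. Then, for $\min f\le\mu\le\lambda<+\infty$,*
$$\min\{1,d_H(S^f_\lambda,S^f_\mu)\}^p\le\varphi(\lambda)-\varphi(\mu).$$

*Proof* Apply Proposition 3.1 with $\alpha\equiv1$, and take the supremum over $x\in S^f_\lambda$. □

## 4 Decomposition with a Rate of Descent

When all adjusted sublevel sets have interior points, the inner factor constructed in [1] is $x\mapsto\int_{S^a_f(x)}\alpha$, up to an additive constant, with $\alpha$ integrable. This function can decrease slowly at a corner of a sublevel set.

**Example 4.1** Let $f(x)=-(x_1+\dots+x_n)$ on $\mathbb R^n_+$ and $f=+\infty$ elsewhere. Then $S^a_f(0)=\mathbb R^n_+$. For $\|z\|\le r$, the set $S^a_f(z)$ contains all $\xi\in\mathbb R^n_+$ with $\xi_1+\dots+\xi_n\ge\sqrt n\,r$. Hence the inner factor of [1] satisfies $\Delta_g(0,r)=O(r^n)$, although $0$ is not a minimizer.

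Passing to unit neighborhoods rounds the corners. It also makes a separate treatment of lower-dimensional sublevel sets unnecessary.

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex, with $S_f(x)$ closed for all $x$. Let $\alpha$ be positive and continuous, with $V(S_f(x))<+\infty$ for all $x$. Then the function*
$$g(x)=V(S^a_f(x))$$
*has the following properties.*

*(i) It is a neatly quasiconvex inner factor of $f$, with $S_g(x)=S^a_f(x)$ for all $x$ and $\arg\min g=\arg\min f$.*

*(ii) It is l.s.c.*

*(iii) Whenever $g(y)\le g(x)$,*
$$g(x)-g(y)\ge\kappa(x)\min\{1,\operatorname{dist}(x,S_g(y))\}^{(n+1)/2}.$$

*(iv) Whenever $0<r\le\min\{1,\operatorname{dist}(x,\arg\min f)\}$,*
$$\Delta_g(x,r)\ge\kappa(x)\,r^{(n+1)/2}.$$

*Proof* We proceed in three steps.

– *Step (1): properties (i) and (iii).* If $y\preceq x$, then $S^a_f(y)\subseteq S^a_f(x)$, and Proposition 3.1 gives
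$$V(S^a_f(x))-V(S^a_f(y))\ge\kappa(x)\min\{1,\operatorname{dist}(x,S^a_f(y))\}^p.\tag{2}$$
If $y\prec x$, the right side is positive, because $S^a_f(y)$ is closed and does not contain $x$. Since $\preceq$ is total, $g(y)\le g(x)$ holds exactly when $y\preceq x$.

Therefore $S_g(x)=S^a_f(x)$, the function $g$ is quasiconvex, condition (1) holds, and $\arg\min g=\arg\min f$. By Proposition 2.1(ii), all local minimizers of $g$ are global. This proves (i), and (2) becomes (iii).

– *Step (2): property (ii).* Let $\lambda\in\mathbb R$ and $U=S^g_\lambda$. Suppose that $x\in\overline U\setminus U$. If $g(y)>\lambda$, then the closed set $S_g(y)$ contains $U$, hence also $x$, and so $g(y)\ge g(x)$. It follows that $U=S^<_g(x)$. As $U$ is nonempty, neat quasiconvexity yields $\overline U=S_g(x)$.

Choose $y_j\in U$ such that $g(y_j)$ is nondecreasing and tends to $\sup_Ug$, taking a constant sequence if the supremum is attained. Then $U$ is the increasing union of the sets $S_g(y_j)$. By Proposition 3.2(i),
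$$g(x)=V(\overline U)=\lim_jV(S_g(y_j))=\lim_jg(y_j)\le\lambda .$$
This contradicts $x\notin U$, so $U$ is closed.

– *Step (3): property (iv).* By (ii), $g$ attains its minimum over $\overline B(x,r)$ at some point $y$. Any $z\in S_g(y)\cap B(x,r)$ would be a local minimizer of $g$. By (i) it would belong to $\arg\min f$, which is impossible because $r\le\operatorname{dist}(x,\arg\min f)$. Thus $\operatorname{dist}(x,S_g(y))\ge r$, and (iii) gives
$$\Delta_g(x,r)=g(x)-g(y)\ge\kappa(x)r^p.\qquad\square$$

The set $\arg\min f$ is closed, so (iv) applies, for small $r$, at every point outside it. If $\alpha$ is the standard Gaussian density, then $0\le g\le1$ and $\kappa$ does not depend on $f$. If all the sets $S_f(x)$ are bounded, we may instead take $\alpha\equiv1$, and then $\kappa\equiv c_n$.

Part of the theorem holds for arbitrary quasiconvex functions.

**Proposition 4.1** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex, and let $\alpha$ be integrable. With $\arctan(+\infty)=\pi/2$, the function*
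$$g(x)=V(S^a_f(x))+\arctan f(x)$$
*satisfies (i) and (iii) of Theorem 4.1.*

*Proof* Both summands are nondecreasing with respect to $\preceq$, and (2) is still valid. Let $y\prec x$. If $f(y)<f(x)$, the second summand is strictly larger at $x$. If $f(y)=f(x)$, the first one is, by (2) and Proposition 2.1(iii). The rest of Step (1) applies unchanged. □

For (iv), closedness cannot be omitted.

**Example 4.2** Define $f$ on $\mathbb R^2$ by
$$f(s,t)=\begin{cases}t,&t>0,\\ s,&t=0,\ s\le0,\\ +\infty,&\text{otherwise.}\end{cases}$$
This function is quasiconvex and has no minimizer. Let $g$ be any inner factor, and let $x_j=(2,1/j)$. By (1), $g(x_j)$ decreases to a limit $\gamma\ge g(0,0)$.

Every $z\in\overline B(x_j,1)$ has $f(z)>0$. Hence $f(z)>f(x_i)$ for large $i$, and so $g(z)>\gamma$. Thus $\Delta_g(x_j,1)\le g(x_j)-\gamma\to0$, while $\inf_j\kappa(x_j)>0$.

A continuous quasiconvex function need not have a continuous neatly quasiconvex inner factor [1, Example 4.3]. We now identify the only obstruction, and show that continuity, when it is possible, is compatible with the same rate.

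**Theorem 4.2** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, and let $\alpha$ be integrable. The following are equivalent.*

*(a) $f$ has a continuous neatly quasiconvex inner factor.*

*(b) For each $x\notin\arg\min f$, either $\overline{S^<_f(x)}=S_f(x)$ or $\overline{S^<_f(x)}\subseteq\operatorname{int}S_f(x)$.*

*(c) $f$ has a continuous neatly quasiconvex inner factor that has the same minimizers as $f$ and satisfies (iii) and (iv) of Theorem 4.1.*

*Proof* (c)⇒(a) is trivial.

(a)⇒(b): Let $g$ be as in (a), let $x\notin\arg\min f$, and put $A=\overline{S^<_f(x)}$. Suppose that there is $z\in S_f(x)\setminus A$. Then $f(z)=f(x)$, and by (1), $z$ does not minimize $g$. So $z$ is not a local minimizer of $g$, and there is $z'\notin A$ with $g(z')<g(z)$.

Since $f(z')\ge f(x)$, condition (1) and continuity give $g\le g(z')$ on $A$. Hence $A$ lies in the open set $S^<_g(z)$, which is contained in $S_f(x)$ by (1).

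(b)⇒(c): Consider the values $\lambda$ of $f$ for which $A=\overline{\{f<\lambda\}}$ is nonempty and different from $C=S^f_\lambda$. For each of them $A\subseteq\operatorname{int}C$. Then $C=\overline{\operatorname{int}C}$, so the open set $(\operatorname{int}C)\setminus A$ is nonempty, and $f=\lambda$ on it. Hence there are at most countably many such values $\lambda_i$, with corresponding sets $A_i,C_i$. Put
$$a_i=\operatorname{dist}(\cdot,A_i),\qquad b_i=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus C_i)\},\qquad \phi_i=\frac{a_i}{a_i+b_i},$$
and let $g_0=f+\sum_i2^{-i}\phi_i$. The denominators are positive, so $g_0$ is continuous.

We have $0\le\phi_i\le1$, with $\phi_i=0$ where $f<\lambda_i$ and $\phi_i=1$ where $f>\lambda_i$. Consequently $g_0$ satisfies (1) and has the same minimizers as $f$. Also, $S_{g_0}(x)=S_f(x)$ if $f(x)$ is none of the $\lambda_i$. If $f(x)=\lambda_i$ and $t=\phi_i(x)$, then
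$$S_{g_0}(x)=\{z\in C_i:\psi(z)\le0\},\qquad \psi=(1-t)a_i-tb_i .$$
Since $a_i$ is convex and $b_i$ is concave on $C_i$, the function $\psi$ is convex on $C_i$. Thus $g_0$ is quasiconvex.

Let $x\notin\arg\min f$. If $x\in\overline{S^<_f(x)}$, then $x$ is not a local minimizer of $g_0$, by (1). Otherwise $x\in C_i\setminus A_i$ for some $i$. Then $t>0$, $\psi(x)=0$, and $\psi(u)<0$ for any $u\in A_i$. So $\psi<0$, and therefore $g_0<g_0(x)$, on the segment $]x,u]$. Hence $g_0$ is neatly quasiconvex, and its adjusted sublevel sets are its sublevel sets.

Now apply Theorem 4.1 to $g_0$, obtaining $g(x)=V(S_{g_0}(x))$. Only upper semicontinuity remains to be checked. The sets $D_j=\{g_0\le g_0(x)+1/j\}$ are closed convex neighborhoods of $x$, and $g\le V(D_j)$ on $D_j$. By Proposition 3.2(ii), $V(D_j)\to g(x)$. □

The function in (c) is also semistrictly quasiconvex, since this holds for all continuous neatly quasiconvex functions [1, Proposition 4.2].

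## 5 Optimality of the Rate

In this section $n\ge2$. The results cover all inner factors, with no assumption of quasiconvexity or measurability. We fix a convex $C^\infty$ function $\vartheta:\mathbb R\to\mathbb R$ that vanishes on $]-\infty,0]$ and is positive elsewhere.

We begin with a smooth convex version of Urysohn's construction.

**Lemma 5.1** *Let $\lhd$ be a strict total order on $\mathbb N=\{1,2,\dots\}$, and let $R>0$. For $j\in\mathbb N$, let $A_j\subseteq U_j\subseteq B(0,R)$, where $A_j$ is nonempty, compact and convex, and $U_j$ is open and convex. Assume that, whenever $i<j$,*
$$i\lhd j\ \Rightarrow\ U_i\subseteq U_j,\qquad\qquad j\lhd i\ \Rightarrow\ A_j\subseteq A_i .$$
*Then there is a coercive quasiconvex $f\in C^\infty(\mathbb R^n)$ such that, for every $j$, $f(x)<f(x')$ whenever $x\in A_j$ and $x'\notin U_j$.*

*Proof* We construct inductively compact convex sets $K_j\supseteq A_j$ and numbers $\eta_j>0$ such that
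$$\overline B(K_j,4\eta_j)\subseteq U_j,\qquad \overline B(K_i,4\eta_i)\subseteq B(K_l,\eta_l)\quad\text{whenever } i\lhd l.\tag{3}$$
Suppose that this is done for the indices smaller than $j$. Set
$$K_j=\operatorname{conv}\Big(A_j\cup\bigcup_{i<j,\ i\lhd j}\overline B(K_i,4\eta_i)\Big),\qquad W_j=U_j\cap\bigcap_{l<j,\ j\lhd l}B(K_l,\eta_l).$$
For the indices $i,l$ that occur here, we have $A_j\subseteq A_l\subseteq K_l$ and $\overline B(K_i,4\eta_i)\subseteq U_i\subseteq U_j$. Moreover $i\lhd l$, so (3) holds for this pair. Thus the open convex set $W_j$ contains the compact set $K_j$. Choosing $\eta_j$ with $\overline B(K_j,4\eta_j)\subseteq W_j$ completes the induction.

Mollifying $\operatorname{dist}(\cdot,K_j)$ gives a smooth convex $\psi_j$ with $|\psi_j-\operatorname{dist}(\cdot,K_j)|\le\eta_j$. Let $\theta_j$ be smooth and nondecreasing, equal to $0$ on $]-\infty,2\eta_j]$ and to $1$ on $[3\eta_j,+\infty[$. Then $\phi_j=\theta_j\circ\psi_j$ is quasiconvex, vanishes on $B(K_j,\eta_j)$, and equals $1$ outside $\overline B(K_j,4\eta_j)$.

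Put $\phi_0(x)=\vartheta(\|x\|^2-R^2)$, and declare $j\lhd0$ for all $j\in\mathbb N$. By (3), if $i\lhd l$ and $\phi_l(x)>0$, then $\phi_i(x)=1=\max\phi_i$. Hence the inequalities $\phi_i(x)<\phi_i(x')$ and $\phi_l(x)>\phi_l(x')$ never hold together. In other words, any two points can be labelled $x,x'$ so that
$$\phi_j(x)\le\phi_j(x')\quad\text{for all }j\ge0.\tag{4}$$

Choose $\beta_j>0$ so that $\beta_j\phi_j$ and its derivatives up to order $j$ are bounded by $2^{-j}$. Then $f=\phi_0+\sum_{j\ge1}\beta_j\phi_j$ is smooth and coercive. If (4) holds and $\xi\in[x,x']$, then $\phi_j(\xi)\le\phi_j(x')$ for all $j$, so $f(\xi)\le f(x')$. Thus $f$ is quasiconvex.

Finally, if $x\in A_j$ and $x'\notin U_j$, then $\phi_j(x)=0<1=\phi_j(x')$. This forces (4), and so $f(x)<f(x')$. □

Our examples use tangent planes of paraboloids. Write points as $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and set $w(x)=\|y\|^2-z$. For $x'=(y',z')$ define
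$$\ell_x(x')=2\langle y,y'-y\rangle-(z'-z)=w(x')-w(x)-\|y'-y\|^2.\tag{5}$$
The function $\ell_x$ is affine and vanishes at $x$. If $y\in[0,1]^{n-1}$, it is Lipschitz with constant $\Lambda=2\sqrt n$. We also fix the point $a=(0,1)$, for which $w(a)=-1$.

**Proposition 5.1** *Let $(r_k)$ be a nonincreasing sequence of positive numbers with $k^6r_k\to0$. There are a coercive quasiconvex $f\in C^\infty(\mathbb R^n)$ and a compact set $E$, disjoint from $\arg\min f$ and with $|E|>1/2$, such that every inner factor $g$ of $f$ satisfies*
$$\lim_{k\to\infty}\frac{\Delta_g(x,r_k)}{k^{3n+1}r_k^p}=0\qquad\text{for almost every }x\in E.$$

*Proof* We construct $E$, order its points, realize this order by a smooth function, and then estimate the descent.

– *Step (1): the set $E$.* Put
$$\varepsilon_k=\frac1{16nk^2},\qquad\delta_k=\frac{2\Lambda r_k}{\varepsilon_k},\qquad L_k=\frac{\sqrt{2\delta_k}}{\varepsilon_k}.$$
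Then $L_k^2=C_1k^6r_k$ and $\delta_kL_k^{n-1}=C_2k^{3n-1}r_k^p$, where $C_1,C_2$ depend only on $n$. Replacing $r_k$ by $\min\{r_k,C_1^{-1}k^{-6}\}$ changes finitely many terms and preserves monotonicity. So we may assume $L_k\le1$, and then $2\Lambda r_k\le\delta_k\le1$.

Let $E$ be the set of points $x=(y,z)$ such that $(y,w(x))\in[0,1]^n$ and
$$\operatorname{dist}(w(x),\delta_k\mathbb Z)\ge\varepsilon_k\delta_k,\qquad\operatorname{dist}(y_\nu,L_k\mathbb Z)\ge\varepsilon_kL_k$$
for all $k$ and all $1\le\nu\le n-1$. The map $x\mapsto(y,w(x))$ is a measure-preserving homeomorphism. In particular, $E$ is compact.

For $0<L\le1$, the set $\{s\in[0,1]:\operatorname{dist}(s,L\mathbb Z)<\varepsilon L\}$ has measure at most $2\varepsilon L(1+1/L)\le4\varepsilon$. Therefore
$$|E|\ge1-4n\sum_k\varepsilon_k=1-\frac{\pi^2}{24}>\frac12 .$$

– *Step (2): ordering and separation.* For $x=(y,z)\in E$, define
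$$\sigma_k(x)=\big(\lfloor w(x)/\delta_1\rfloor,\lfloor y/L_1\rfloor,\dots,\lfloor w(x)/\delta_k\rfloor,\lfloor y/L_k\rfloor\big)\in\mathbb Z^{nk},$$
where integer parts of vectors are taken coordinatewise. List the nonempty fibers of $\sigma_k$ as $E_{k,1},\dots,E_{k,N_k}$, in increasing lexicographic order of the values of $\sigma_k$. These are Borel sets, and
$$|E_{k,m}|\le\delta_kL_k^{n-1}=C_2k^{3n-1}r_k^p.\tag{6}$$
For $1\le m\le N_k+1$, let $P_{k,m}=\{a\}\cup\bigcup_{m'<m}E_{k,m'}$. We claim that
$$\ell_x(x')\le-2\Lambda r_k\qquad\text{for }x\in E\setminus P_{k,m},\ x'\in P_{k,m}.\tag{7}$$

If $x'=a$, then (5) gives $\ell_x(a)\le-1$, and the claim holds. Otherwise $\sigma_k(x')$ precedes $\sigma_k(x)$. Consider the first entry in which they differ, and let $i\le k$ be the index of its scale. There are two cases.

Case (1): the entry is $\lfloor w/\delta_i\rfloor$. Then
$$w(x')<\delta_i\lfloor w(x)/\delta_i\rfloor\le w(x)-\varepsilon_i\delta_i,$$
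so $\ell_x(x')\le-\varepsilon_i\delta_i$ by (5).

Case (2): the entry is $\lfloor y_\nu/L_i\rfloor$. Then $|w(x')-w(x)|<\delta_i$, and a multiple of $L_i$ lies between $y_\nu$ and $y'_\nu$. Hence $\|y'-y\|^2\ge\varepsilon_i^2L_i^2=2\delta_i$, and (5) gives $\ell_x(x')\le-\delta_i\le-\varepsilon_i\delta_i$.

Since $\varepsilon_i\delta_i=2\Lambda r_i\ge2\Lambda r_k$, this proves (7).

– *Step (3): the function $f$.* For $k\le k'$, the vector $\sigma_k$ is the initial part of $\sigma_{k'}$, so each $P_{k,m}$ is one of the sets $P_{k',m'}$. Hence all these sets are totally ordered by inclusion.

Enumerate the pairs $(k,m)$ with $m\le N_k$ as $(k_j,m_j)$, $j\in\mathbb N$, with $k_j$ nondecreasing. Write $P_j=P_{k_j,m_j}$. Let $i\lhd j$ mean that $P_i\subsetneq P_j$, or that $P_i=P_j$ and $i<j$. Choose $R$ with $E\cup\{a\}\subseteq B(0,R)$, and put
$$A_j=\overline{\operatorname{conv}P_j},\qquad U_j=\Big\{\xi\in B(0,R):\sup_{x\in E\setminus P_j}\ell_x(\xi)<-\Lambda r_{k_j}\Big\}.$$
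The supremum is a finite, convex and Lipschitz function of $\xi$. So $U_j$ is open and convex, and it contains $A_j$ by (7).

Let $i<j$. If $i\lhd j$, then $P_i\subseteq P_j$ and $r_{k_j}\le r_{k_i}$, whence $U_i\subseteq U_j$. If $j\lhd i$, then $A_j\subseteq A_i$. So Lemma 5.1 applies; let $f$ be the function it provides.

If $x\in E\setminus P_j$ and $\|\xi-x\|\le r_{k_j}$, then $\ell_x(\xi)\ge-\Lambda r_{k_j}$, so $\xi\notin U_j$. Consequently,
$$f(x')<f(\xi)\qquad\text{for }x'\in P_{k,m},\ x\in E_{k,m},\ \xi\in\overline B(x,r_k).\tag{8}$$
In particular $f>f(a)$ on $E$, so $E$ contains no minimizer.

– *Step (4): the descent.* Let $g$ be an inner factor of $f$. By coercivity, there is a point $b$ with $f(b)>\max_{E\cup\{a\}}f$. The numbers $t_{k,m}=\sup_{P_{k,m}}g$ are nondecreasing in $m$, and by (1) they lie in $[g(a),g(b)]$.

Let $x\in E_{k,m}$. Then $g(x)\le t_{k,m+1}$. By (8) and (1), $g\ge t_{k,m}$ on $\overline B(x,r_k)$. Thus $\Delta_g(x,r_k)\le D_k(x)$, where $D_k$ is the Borel function equal to $t_{k,m+1}-t_{k,m}$ on $E_{k,m}$. By (6) and telescoping,
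$$\int_ED_k(x)\,dx\le C_2\,(g(b)-g(a))\,k^{3n-1}r_k^p.$$
Since $\sum_k k^{-2}<+\infty$, the series $\sum_kD_k(x)/(k^{3n+1}r_k^p)$ has a finite integral over $E$. Its terms therefore tend to $0$ almost everywhere. □

**Theorem 5.1** *Let $n\ge2$.*

*(i) There are a coercive quasiconvex $f\in C^\infty(\mathbb R^n)$ and a compact set $E$ of positive measure, disjoint from $\arg\min f$, such that every inner factor $g$ of $f$ satisfies, for almost every $x\in E$,*
$$\Delta_g(x,r)=o\big(r^{(n+1)/2}|\log r|^{3n+1}\big)\qquad\text{as }r\downarrow0 .$$

*(ii) Let $\omega:\,]0,1]\to\,]0,+\infty[$ satisfy $\limsup_{r\downarrow0}\omega(r)/r^{p}=+\infty$. There are $f$ and $E$ of the same kind such that every inner factor $g$ of $f$ satisfies, for almost every $x\in E$,*
$$\liminf_{r\downarrow0}\frac{\Delta_g(x,r)}{\omega(r)}=0 .$$

*Proof* For (i), apply Proposition 5.1 with $r_k=2^{-k}$, and use that $\Delta_g(x,r)\le\Delta_g(x,r_k)$ for $r_{k+1}<r\le r_k$. For (ii), apply it with a decreasing sequence such that $r_k\le2^{-k}$ and $\omega(r_k)\ge k^{3n+1}r_k^p$. □

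Together, Theorems 4.1 and 5.1 determine all rates that can be guaranteed.

**Corollary 5.1** *Let $n\ge2$ and $\omega:\,]0,1]\to\,]0,+\infty[$. The following are equivalent.*

*(a) $\omega(r)=O(r^{(n+1)/2})$ as $r\downarrow0$.*

*(b) Every l.s.c. quasiconvex $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has an l.s.c. neatly quasiconvex inner factor $g$ with $\liminf_{r\downarrow0}\Delta_g(x,r)/\omega(r)>0$ at every $x\notin\arg\min f$.*

*(c) Every coercive quasiconvex $f\in C^\infty(\mathbb R^n)$ has an inner factor $g$ with $\liminf_{r\downarrow0}\Delta_g(x,r)/\omega(r)>0$ at almost every $x\notin\arg\min f$.*

*Proof* Theorem 4.1 gives (a)⇒(b), the implication (b)⇒(c) is trivial, and Theorem 5.1(ii) gives (c)⇒(a). □

Call $x$ *stationary* for $g$ if $\Delta_g(x,r)=o(r)$. This means that $0$ is a Fréchet subgradient of $g$ at $x$; where $g$ is differentiable, it means $\nabla g(x)=0$. Since $p>1$ for $n\ge2$, Theorem 5.1(i) has the following consequence.

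**Corollary 5.2** *For $n\ge2$, there is a coercive quasiconvex $f\in C^\infty(\mathbb R^n)$ such that every inner factor of $f$ is stationary on a set of positive measure containing none of its minimizers.*

A finite convex function decreases at a linear rate at each point that is not a minimizer, so it cannot serve in Corollary 5.2. However, if the constant must be uniform on bounded sets, as in Theorem 4.1(iv), then convexity does not improve the rate. The next construction follows the idea of [6, Section 4.3], which is to prescribe nested convex sets whose successive distances are too large to be summed.

**Proposition 5.2** *Let $n\ge2$, and let $\omega$ be as in Theorem 5.1(ii). There are a coercive convex $f\in C^\infty(\mathbb R^n)$, a bounded sequence $(x_j)$, and radii $r_j\to0$ with $0<r_j\le\min\{1,\operatorname{dist}(x_j,\arg\min f)\}$, such that*
$$\sum_j\omega(r_j)=+\infty\qquad\text{and}\qquad f>f(x_{j+1})\ \text{ on }\overline B(x_j,r_j)\ \text{ for all }j.\tag{9}$$
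*Every inner factor $g$ of $f$ satisfies $\liminf_j\Delta_g(x_j,r_j)/\omega(r_j)=0$.*

*Proof* Choose $s_k\in\,]0,2^{-k}]$ with $\omega(s_k/(2\Lambda))\ge4^ks_k^p$. Let $X_k$ be the finite set of points $x=(y,z)$ with
$$y\in[0,1]^{n-1}\cap\sqrt{s_k}\,\mathbb Z^{n-1},\qquad w(x)\in\{2^{-k}+ms_k:m\in\mathbb N,\ ms_k\le2^{-k}\}.$$
It has at least $2^{-k-1}s_k^{-p}$ elements. List $\bigcup_kX_k$ as $x_1,x_2,\dots$ with $w(x_j)$ nonincreasing, and put $r_j=s_k/(2\Lambda)$ when $x_j\in X_k$. Then $r_j\to0$ and $\sum_j\omega(r_j)=+\infty$.

Let $x_j\in X_k$ and $i>j$. Either $w(x_i)\le w(x_j)-s_k$, or $w(x_i)=w(x_j)$ and the $y$-components are at least $\sqrt{s_k}$ apart. By (5), $\ell_{x_j}(x_i)\le-2\Lambda r_j$. The same bound holds at $a$.

Thus the smooth convex function $\phi_j=\vartheta(\ell_{x_j}+2\Lambda r_j)$ vanishes at $a$ and at all $x_i$ with $i>j$. On $\overline B(x_j,r_j)$ it is at least $\vartheta(\Lambda r_j)>0$.

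Let $B(0,R)$ contain $a$ and all the $x_j$. Choose $\beta_i>0$ inductively, so small that $\beta_i\phi_i$ and its derivatives up to order $i$ are bounded by $2^{-i}$ on $B(0,i)$, and
$$\beta_i\sup_{B(0,R)}\phi_i\le2^{-i}\beta_j\vartheta(\Lambda r_j)\qquad\text{for all }j<i.$$
Then $f=\vartheta(\|\cdot\|^2-R^2)+\sum_i\beta_i\phi_i$ is smooth, convex and coercive, with $f(a)=0=\min f$. Moreover,
$$f(x_{j+1})=\sum_{i>j}\beta_i\phi_i(x_{j+1})<\beta_j\vartheta(\Lambda r_j)\le\min_{\overline B(x_j,r_j)}f .$$
This proves (9), and shows that the balls contain no minimizer.

For an inner factor $g$, condition (1) gives $\Delta_g(x_j,r_j)\le g(x_j)-g(x_{j+1})$ and $g(x_j)>g(a)$. Hence $\sum_j\Delta_g(x_j,r_j)<+\infty$, and the last assertion follows from (9). □

Take $\omega(r)=r^p\log(e/r)$ in this proposition. Then $\sum_jr_j^q=+\infty$ for all $0<q<p$, while $d_H(S_f(x_j),S_f(x_{j+1}))\ge r_j$. So, for this smooth convex $f$, no nondecreasing $\varphi:[\min f,+\infty[\,\to\mathbb R$ satisfies the inequality of Corollary 3.1 with an exponent $q<p$. The counterexample in [6] concerns $n=2$ and $q=1$.

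## 6 Conclusions

A quasiconvex function on $\mathbb R^n$ with closed sublevel sets is a nondecreasing transform of an l.s.c. neatly quasiconvex function whose descent within a small distance $r$, away from the minimizers, is at least of order $r^{(n+1)/2}$. For $n\ge2$, this order is the best possible in the worst case. The pointwise estimate cannot be improved for smooth quasiconvex functions, and the locally uniform estimate cannot be improved even for smooth convex ones.

Theorem 5.1(i) controls all small radii for a single function, at the cost of a power of $|\log r|$. We have not determined the smallest such power, or whether one is needed. We also make no claim about the cost of evaluating the inner factor, which is defined by an integral.
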